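# Equitable Dialogue from Biased Training Data: A Short Proof of the Learning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue system should serve every group of users well, even when its training corpus mentions some groups far more often than others. Sicilia and Alikhani (2023) prove a learning bound that explains when imitating such a corpus still yields equitable text. We give a shorter, self-contained proof. The errors on the equitable goal and on the biased data are two averages of the same two non-negative numbers, so comparing them takes one line. The proof needs no joint densities, likelihood ratios, or description-length bound, and it gives a slightly smaller error term. We also close a gap: the theorem is stated under pairwise independence, while its original proof uses mutual independence.

## 1 Introduction

Dialogue corpora are rarely balanced. A collection of conversations about photographs may discuss men twice as often as women, and a model can fit it well on average while making most of its mistakes on the smaller group. It is natural to ask how much inequity a good average can conceal.

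The main theorem of Sicilia and Alikhani (2023, Thm. 3.2) answers this question. Its proof expands the joint law of two dialogues and a protected attribute, bounds a ratio of context probabilities, reassembles the law, and then imports a learning bound based on prefix-free codes. Most of this machinery can be removed. Our contributions are:

1. We prove the learning bound in two short steps, relying on no outside learning or concentration result (Thm. 3.2).
2. We cover the pairwise independence hypothesis as it was originally stated (Lemma A.1).
3. We replace the four-case proof of the companion result on parity by one triangle inequality (Thm. 3.1).

The idea is to split the *error* by protected attribute, instead of splitting the *distribution* by context. Within each group, the corpus and the goal look the same. Only the weights of the two groups differ.

We give background in § 2, state the results in § 3, examine three examples in § 4, and conclude in § 5. Complete proofs are in Appendix A.

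## 2 Background and Related Work

### 2.1 Learning Theory for Dialogue

We work in the LEATHER framework of Sicilia and Alikhani (2022), in the form used by Sicilia and Alikhani (2023).

**Goal and Learned Dialogue.** A *goal distribution* $\mathbb G$ produces a context $C$ and a dialogue $D$. Given the context, a model with parameter $\theta$ produces a dialogue $\hat D\sim\mathbb P_\theta(C)$, and a *protected attribute* $A\in\{0,1\}$ is drawn from a kernel $\mathbb A(C)$. For instance, $C$ may be an image, $D$ a conversation about it, and $A$ an indicator that it shows a woman.

**Test Divergence.** A *test* $h$ assigns a value in $[0,1]$ to a dialogue and an attribute. The *test divergence* is the mean disagreement between the two dialogues:

$$
\mathbf{TD}_{\mathbb G}(\theta)=\mathbf E[L],\qquad L=\lvert h(D,A)-h(\hat D,A)\rvert .
$$

**Human Data.** Training data come from another distribution $\mathbb H$. We write $(\tilde C,\tilde D)\sim\mathbb H$, $\tilde A\sim\mathbb A(\tilde C)$, $\hat D'\sim\mathbb P_\theta(\tilde C)$, and

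$$
\mathbf{TD}_{\mathbb H}(\theta)=\mathbf E[\tilde L],\qquad \tilde L=\lvert h(\tilde D,\tilde A)-h(\hat D',\tilde A)\rvert .
$$

For each $\theta$, a sample $\mathbb S$ together with its attributes and predictions gives $m$ i.i.d. copies of $(\tilde C,\tilde D,\tilde A,\hat D')$. The observed test divergence is

$$
\mathbf{TD}_{\mathbb S}(\theta)=\frac1m\sum_{i=1}^m\lvert h(\tilde D_i,\tilde A_i)-h(\hat D'_i,\tilde A_i)\rvert .
$$

### 2.2 Related Works on Learning from Imbalanced Data

The closest work is Sicilia and Alikhani (2023), whose proof of the bound is the only one we know. The definitions and both theorems in § 3 are theirs. So is the plan of first showing $2\beta\,\mathbf{TD}_{\mathbb G}\le\mathbf{TD}_{\mathbb H}$, with $\beta$ the share of the smaller group, and then passing to the sample. We simplify how each stage is carried out.

Our tools are standard. Writing ordinary and balanced risk in terms of class-conditional risks is routine in imbalanced classification (Menon et al., 2013; Aghbalou et al., 2023). The same structure underlies label shift (Lipton et al., 2018) and the stratum shift of Vogel et al. (2020). Those works correct for imbalance, for example by reweighting the sample, whereas the bound here concerns the unweighted sample. Our concentration step is the inequality of Hoeffding (1963), which we prove in place by the variance argument found in Boucheron et al. (2013, Lemma 2.2).

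Finally, Lemma A.1 concerns a shift that is both a label shift and a covariate shift. Zhang et al. (2021) note that deterministic labels allow both to hold, and Tasche (2023) studies related overlaps. We need the elementary converse of the first observation, and we claim no priority for it.

## 3 Equity in Dialogue through Group Errors

### 3.1 Formal Definitions for Equity

**Definition 3.1** (Score Parity). Let $s$ be a $[0,1]$-valued score of a dialogue and an attribute. The *parity gap* of $\mathbb G$ is

$$
\Delta(\mathbb G)=\big\lvert \mathbf E[s(D,0)\mid A=0]-\mathbf E[s(D,1)\mid A=1]\big\rvert ,
$$

and *score parity* means $\Delta(\mathbb G)=0$. The gap $\Delta(\hat{\mathbb G}_\theta)$ of the model is defined with $\hat D$ in place of $D$.

**Definition 3.2** (Equitable Goal). The goal $\mathbb G$ is *balanced* if $\mathbf{Pr}(A=0)=\mathbf{Pr}(A=1)=\tfrac12$. It is *equitable* if it also has score parity.

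### 3.2 Evaluating Equity with Group Errors

**Group Errors.** For fixed $\theta$ and a balanced goal, set

$$
r_a=\mathbf E[L\mid A=a]\ \ge 0,\qquad\text{so that}\qquad 2\,\mathbf{TD}_{\mathbb G}(\theta)=r_0+r_1. \tag{1}
$$

These two numbers drive both theorems.

**Theorem 3.1.** *If $\mathbb G$ is equitable and $h=s$, then $\Delta(\hat{\mathbb G}_\theta)\le 2\,\mathbf{TD}_{\mathbb G}(\theta)$.*

**Takeaways.** The goal gives both groups the same mean score, and the model moves the score of group $a$ by at most $r_a$. To control inequity, it is therefore enough to control $r_0+r_1$.

### 3.3 Learning Equity from Biased Data

**Assumptions on Context.** Two conditions link the human data to the goal.

**Definition 3.3** (Context-Awareness). A distribution $\mathbb H\ne\mathbb G$ is *context-aware* if a single kernel $\mathbb K(c)$ gives both the law of $D$ given $C=c$ and the law of $\tilde D$ given $\tilde C=c$.

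**Definition 3.4** (Context-Preservation). $\mathbb H$ *preserves context* if, for each $a$, the law of $C$ given $A=a$ equals the law of $\tilde C$ given $\tilde A=a$.

**The Learning Bound.** Write $p_a=\mathbf{Pr}(\tilde A=a)$ and $\beta=\min\{p_0,p_1\}$.

**Theorem 3.2.** *Let $\mathbb G$ be an equitable goal, $h$ a test, and $\Theta$ a finite parameter space. Let $\mathbb H$ be context-aware and preserve context. Assume that $D,\hat D,A$ are pairwise independent given $C$, and that $\tilde D,\hat D',\tilde A$ are pairwise independent given $\tilde C$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
2\beta\,\mathbf{TD}_{\mathbb G}(\theta)\ \le\ \mathbf{TD}_{\mathbb S}(\theta)+\sqrt{\frac{\ln(\lvert\Theta\rvert/\delta)}{2m}} . \tag{2}
$$

The original statement has the numerator $\log\lvert\Theta\rvert+\ln(2/\delta)$. This is larger than ours whether $\log$ is natural or binary, and the case $\delta\ge1$ is vacuous. So Thm. 3.2 gives the original result in full.

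**Why It Holds.** The assumptions ensure that the human data have the same group errors $r_0,r_1$ as the goal. Hence

$$
2\beta\,\mathbf{TD}_{\mathbb G}(\theta)=\beta r_0+\beta r_1\ \le\ p_0r_0+p_1r_1=\mathbf{TD}_{\mathbb H}(\theta).
$$

It remains only to estimate the mean of a bounded variable. Informally:

> *Imbalance can discount a group's error, but never below weight $\beta$.*

**Takeaways.** Table 1 lists what the new argument removes.

| | Original proof | This proof |
|---|---|---|
| Objects compared | Two joint mass functions of three variables | Two averages of $r_0,r_1$ |
| From $\mathbb G$ to $\mathbb H$ | Three displayed chains (14 steps) through a ratio of context probabilities | One conditioning and one line |
| From $\mathbb H$ to $\mathbb S$ | A prefix-free code and Thm. 7.7 of Shalev-Shwartz and Ben-David (2014), itself based on the Hoeffding and Kraft inequalities | Hoeffding's argument, written out, and a union bound |
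| Spaces | Written for discrete contexts and dialogues | Arbitrary |
| Pairwise independence | Used as mutual independence | Shown to suffice |

*Table 1: The two proofs of the learning bound.*

## 4 Examples

Each example below has $\lvert\Theta\rvert=1$ and $s=h$. Together they show why each part of the proof is present.

**The factor $2\beta$ is exact.** Let the context equal the attribute, and take $p_1=\beta\in(0,\tfrac12)$. Humans report the attribute correctly, the model always outputs $0$, and $h(d,a)=\lvert d-a\rvert$. All hypotheses hold, with $r_0=0$ and $r_1=1$. Thus $\mathbf{TD}_{\mathbb G}=\tfrac12$, while $\mathbf{TD}_{\mathbb S}\to\beta$ almost surely as $m\to\infty$. No larger factor can replace $2\beta$ in (2).

**The theorem contains Hoeffding's inequality.** Let the context again equal the attribute. Let the human dialogue be a number in $[0,1]$, independent of the context, with any law of mean $\mu$. Take $h(d,a)=d$ and a model that outputs $0$. Then $\mathbf{TD}_{\mathbb G}=\mu$, and $\mathbf{TD}_{\mathbb S}$ is an ordinary sample mean. Letting $\beta\uparrow\tfrac12$ in the original statement gives $\mathbf{Pr}(\mu-\mathbf{TD}_{\mathbb S}>t)\le2e^{-2mt^2}$ for $t>0$. Every proof must therefore supply a tail bound of this strength.

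**Pairwise independence needs its own argument.** Take a single context. Under both distributions, let the two dialogues be independent fair bits, and set $h(d,0)=d$ and $h(d,1)=\tfrac12$. For the goal, let $A=0$ exactly when the bits differ. For the human data, let $\tilde A=0$ exactly when they agree. Every hypothesis holds except the clause $\mathbb H\neq\mathbb G$. Yet $2\beta\,\mathbf{TD}_{\mathbb G}=\tfrac12$ and $\mathbf{TD}_{\mathbb S}=0$, so the bound fails for large $m$. A proof under pairwise independence must thus use that clause. The original proof does not, and Lemma A.1 does.

## 5 Conclusions

The learning bound for equitable dialogue follows from comparing two averages of the same group errors and estimating one of them from the sample. The same group errors bound the parity gap. This view shortens both proofs and explains the factor $2\beta$.

## Limitations

Our contribution is a simpler proof of a known theorem by standard tools. As in the original, $\Theta$ is finite and the guarantee weakens as $\beta\to0$. We do not address whether data augmentation improves or harms data efficiency.

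## Ethics Statement

This work involves no data or human subjects. The guarantees concern one chosen score and depend on assumptions about the corpus, so they do not certify that a deployed system is fair.

## A Proofs and Additional Technical Discussion

### A.1 Proof of Thm. 3.1

**Claim.** *If $\mathbb G$ is equitable and $h=s$, then $\Delta(\hat{\mathbb G}_\theta)\le2\,\mathbf{TD}_{\mathbb G}(\theta)$.*

*Proof.* By score parity, $x=\mathbf E[s(D,a)\mid A=a]$ does not depend on $a$. Put $y_a=\mathbf E[s(\hat D,a)\mid A=a]$. Then $\lvert y_a-x\rvert\le\mathbf E[L\mid A=a]=r_a$, so by (1),

$$
\Delta(\hat{\mathbb G}_\theta)=\lvert y_0-y_1\rvert\le r_0+r_1=2\,\mathbf{TD}_{\mathbb G}(\theta).\qquad\blacksquare
$$

### A.2 Proof of Thm. 3.2

#### A.2.1 Proof

**Claim.** *Under the hypotheses of Thm. 3.2, let $t=\sqrt{\ln(\lvert\Theta\rvert/\delta)/(2m)}$. With probability at least $1-\delta$, we have $2\beta\,\mathbf{TD}_{\mathbb G}(\theta)\le\mathbf{TD}_{\mathbb S}(\theta)+t$ for all $\theta\in\Theta$.*

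*Proof.* The claim is trivial if $\beta=0$, so let $\beta>0$. We may take the two dialogues and the attribute to be mutually independent given the context. The original proof assumes this, and Lemma A.1 derives it from the stated hypotheses. Fix $\theta$ and put $\mu=\mathbf E[\tilde L]$.

**Step 1: Compare the averages.** By independence and context-awareness, given context $c$ and attribute $a$, the pair of dialogues has law $\mathbb K(c)\otimes\mathbb P_\theta(c)$ under both $\mathbb G$ and $\mathbb H$. By context-preservation, given attribute $a$, the context also has the same law under both. Averaging over the context gives $\mathbf E[\tilde L\mid\tilde A=a]=\mathbf E[L\mid A=a]=r_a$. Since $r_a\ge0$ and $p_a\ge\beta$, Eq. (1) yields

$$
2\beta\,\mathbf{TD}_{\mathbb G}(\theta)=\beta r_0+\beta r_1\le p_0r_0+p_1r_1=\mu. \tag{3}
$$

**Step 2: Pass to the sample.** Let $\psi(\lambda)=\ln\mathbf E[e^{\lambda(\mu-\tilde L)}]$. As $\tilde L$ is bounded, we may differentiate under the expectation. This gives $\psi(0)=\psi'(0)=0$, and shows that $\psi''(\lambda)$ is the variance of $\tilde L$ after reweighting its law in proportion to $e^{-\lambda\tilde L}$. A variable in $[0,1]$ lies within $\tfrac12$ of $\tfrac12$, so its variance is at most $\tfrac14$. Hence $\psi(\lambda)\le\lambda^2/8$. Markov's inequality for $e^{4tm(\mu-\mathbf{TD}_{\mathbb S}(\theta))}$, with independence of the $m$ sample points, now gives

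$$
\mathbf{Pr}\big(\mu>\mathbf{TD}_{\mathbb S}(\theta)+t\big)\le e^{m\psi(4t)-4mt^2}\le e^{-2mt^2}=\delta/\lvert\Theta\rvert. \tag{4}
$$

By (3) and (4), the bound fails at $\theta$ with probability at most $\delta/\lvert\Theta\rvert$. Summing over $\theta\in\Theta$ completes the proof. $\blacksquare$

#### A.2.2 From Pairwise to Mutual Independence

This part is unnecessary if independence is read as in the original proof.

**Lemma A.1.** *Suppose $\mathbb G$ is balanced, $\mathbb H$ is context-aware and preserves context, and $\beta>0$. Then, under both distributions, the attribute is almost surely a function of the context. Consequently, the pairwise independence in Thm. 3.2 implies mutual independence given the context.*

*Proof.* If $p_0=p_1$, context-preservation gives $C$ and $\tilde C$ the same law. The common kernel $\mathbb K$ then gives $\mathbb H=\mathbb G$, which Def. 3.3 excludes. So $p_0\ne p_1$.

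Given the context, draw a second attribute independently from $\mathbb A$. Let $u_a$ be the probability that it differs from the first, given that the first equals $a$. By context-preservation, $u_a$ is the same under $\mathbb G$ and $\mathbb H$. The two draws are i.i.d. given the context, so the outcomes $(0,1)$ and $(1,0)$ are equally likely. Under $\mathbb G$ and $\mathbb H$ respectively, this says

$$
\tfrac12u_0=\tfrac12u_1\qquad\text{and}\qquad p_0u_0=p_1u_1 .
$$

Since $p_0\ne p_1$, we get $u_0=u_1=0$. The two draws therefore agree almost surely, so $\mathbb A(c)$ is a point mass for almost every $c$ under either distribution.

Given the context, the attribute is thus constant and the two dialogues are independent. This is mutual independence. $\blacksquare$

#### A.2.3 Remarks on the Assumptions

Steps 1 and 2 use only balance, mutual independence, the common dialogue kernel, and context-preservation. They do not require $A$ and $\tilde A$ to share the kernel $\mathbb A$, which is assumption (A5) of the original proof. Under mutual independence, then, (2) also holds when the two attribute kernels differ. This extends the bound to attributes that are uncertain given the context, a case that Lemma A.1 shows the original hypotheses exclude when $\beta>0$.

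A test may also depend on an unobserved effect $U$, drawn independently with a fixed law. In that case, append $U$ to the pair of dialogues in Step 1 and to each sample point. The rest of the proof is unchanged.
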